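# Convergence of Nested Pseudo Likelihood in Continuous-Time Entry Games with Many Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can competition be strong enough to break the continuous-time nested pseudo likelihood (CTNPL) algorithm of Blevins and Kim (2024)? I answer this question for their entry-exit game with many identical firms and constant market size, by finding the limit of every eigenvalue of the policy iteration Jacobian on symmetric choice probabilities. The spectral radius is unbounded in the competitive effect, but at most one eigenvalue leaves the unit circle. Estimating the fixed cost removes that eigenvalue, and estimating the competitive effect removes the next. Hence, for any competitive effect and entry cost, the algorithm converges locally at a rate below one half once there are enough firms, with either continuous or snapshot data. With simultaneous moves and small entry costs, the number of unstable eigenvalues can instead grow with the number of firms. I also show that the symmetric equilibrium is unique in large markets, and give exact thresholds at which firm identities or a persistent exogenous state restore instability.

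## 1 Introduction

This paper studies why nested pseudo likelihood (NPL) iterations converge so reliably in continuous-time games. The NPL algorithm of Aguirregabiria and Mira (2002, 2007) alternates between estimating payoff parameters $\theta$ and updating conditional choice probabilities (CCPs) $\sigma$ through a policy iteration operator $\Psi$. In discrete time it can fail when firms interact strongly (Pesendorfer and Schmidt-Dengler, 2010). Kasahara and Shimotsu (2012) showed that local convergence is governed by the spectral radius $r(M_\theta\Psi_\sigma)$, where $\Psi_\sigma$ is the Jacobian of $\Psi$ and $M_\theta$ is a projection produced by the estimation step. They, Aguirregabiria and Marcoux (2021), and Dearing and Blevins (2025) proposed modified algorithms for the unstable case.

Blevins and Kim (2024), henceforth BK, brought NPL to the continuous-time games of Arcidiacono, Bayer, Blevins, and Ellickson (2016). Their algorithm converged in all of their five-firm experiments. Following Kasahara and Shimotsu, they argue that the projection matters little when states far outnumber parameters, and so they examine $r(\Psi_\sigma)$. They conjecture, with numerical support, that it is smaller in continuous time. This leaves open whether continuous time postpones the failure of NPL or removes it.

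The aim here is to settle that question for a large market with identical firms. Let $\gamma$ be the rate at which one firm's status reverts to its mean, and let $\mu>\gamma$ be the corresponding rate for the number of active firms. With discount rate $\rho$, the eigenvalues of $\Psi_\sigma$ converge to

$$
-\frac{\mu-\gamma}{\rho+\gamma+j\mu},\qquad j=0,1,2,\dots
$$

The first can be arbitrarily large, so continuous time only postpones the instability of $\Psi$. All the others lie inside the unit circle, however, and the projection deletes exactly $j=0$ and $j=1$. The two spectral radii can therefore be arbitrarily far apart, even with three parameters and arbitrarily many states.

The closest analytical results that I know of are those of Blevins and Jeong (2026). They give contraction conditions under which the equilibrium of a continuous-time game is unique. Their general condition covers asymmetric equilibria, but it requires $\rho$ to grow with the number of firms $N$. The results below concern symmetric equilibria and allow any $\rho>0$ and any competitive effect.

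Letting market size grow with $N$ follows Weintraub, Benkard, and Van Roy (2008). Large-$N$ limits of finite-state games are studied by Gomes, Mohr, and Souza (2013), Bayraktar and Cohen (2018), and Cecchin and Pelino (2019) on finite horizons, and by Cohen and Zell (2024) with ergodic payoffs. I need derivative estimates for every symmetric discounted equilibrium with logarithmic profits, and prove them directly. The spectral analysis uses the intertwining relation of Chafaï and Joulin (2013). Equally spaced limiting spectra for birth-death chains are familiar; see Chazottes, Collet, and Méléard (2023).

Section 2 sets out the game. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 discusses their scope. Appendix A contains the proofs.

## 2 Model

### 2.1 Setting

**States and moves.** There are $N$ identical firms. The state is $x\in\{0,1\}^N$, where $x_i=1$ if firm $i$ is active. Let $n=\sum_i x_i$, and let $x^i$ be $x$ with firm $i$'s status switched. Each firm may switch at the arrivals of its own Poisson process, which has rate $\lambda>0$. The discount rate is $\rho>0$. Both rates are known.

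**Payoffs.** Inactive firms earn nothing. The flow payoff of an active firm is

$$
u_i(x)=\alpha-\theta_{\rm RN}\ln(n/N),\qquad \theta_{\rm RN}>0 .
$$

Switching pays $\psi_i(x)=-\theta_{\rm EC}(1-x_i)$, and each choice carries an independent standard type I extreme value shock. This is Example 1 of BK with a common fixed cost and a constant market size $s$, where $\alpha=\theta_{\rm RS}\ln s-\theta_{\rm FC}-\theta_{\rm RN}\ln N$. Estimating $\alpha$ amounts to estimating the fixed cost. I hold $\theta=(\alpha,\theta_{\rm RN},\theta_{\rm EC})$ fixed as $N\to\infty$.

### 2.2 Policy Iteration and CCP Representation

Let $\sigma_i(x)$ be the probability of switching and $h_i=\lambda\sigma_i$ the hazard. The intensity matrix acts by $Qf(x)=\sum_i h_i(x)[f(x^i)-f(x)]$. Up to an irrelevant constant, the value of following $\sigma$ is

$$
V_i=(\rho-Q)^{-1}\big[u_i+\lambda\{\sigma_i\psi_i-\sigma_i\ln\sigma_i-(1-\sigma_i)\ln(1-\sigma_i)\}\big]. \tag{1}
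$$

With $\Lambda$ the logistic function, the policy iteration operator is

$$
\Psi_i(\theta,\sigma)(x)=\Lambda\big(\psi_i(x)+V_i(x^i)-V_i(x)\big).
$$

Its fixed points are the Markov perfect equilibria (MPE).

CCPs are *symmetric* if $\sigma_i(x)$ is a common function of $(x_i,n)$. They form a cube of dimension $2N$, which $\Psi(\theta,\cdot)$ maps continuously into its interior. A symmetric MPE therefore exists.

### 2.3 Turnover and Mean Reversion

If being active is worth $v$ more than being inactive, the entry and exit hazards are $p(v)=\lambda\Lambda(v-\theta_{\rm EC})$ and $q(v)=\lambda\Lambda(-v)$. They sustain an active share $y(v)=p(v)/(p(v)+q(v))$. Define

$$
S_0(v)=\lambda\ln(1+e^{v-\theta_{\rm EC}}),\qquad S_1(v)=\lambda\ln(1+e^{-v}),\qquad \Phi(v)=\rho v+S_0(v)-S_1(v).
$$

The steady state $v^*$ solves $\Phi(v)+\theta_{\rm RN}\ln y(v)=\alpha$. It exists and is unique because the left side has derivative at least $\rho$. Using stars for values at $v^*$, put

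$$
\gamma=p^*+q^*,\qquad w=(1-y^*)p'(v^*)-y^*q'(v^*)>0 .
$$

Finally, define $\delta>0$ and $\mu$ by

$$
\delta(\rho+2\gamma+\delta)=\theta_{\rm RN}\,w/y^*,\qquad \mu=\gamma+\delta . \tag{2}
$$

Thus $\delta$ measures the strength of competition. It ranges over $(0,\infty)$ as $\theta_{\rm RN}$ varies with $v^*$ held fixed.

## 3 Stability of the CTNPL Algorithm

### 3.1 CTNPL Algorithm

The data are $M$ independent markets playing a symmetric MPE $\sigma^*$ at parameters $\theta^*$, each started from the stationary distribution. A market is observed either continuously on $[0,\Delta]$ or only at times $0$ and $\Delta$. Let $L_M(\theta,\sigma)$ be the average log likelihood, given initial states, under the CCPs $\Psi(\theta,\sigma)$. The algorithm is

$$
\hat\theta^{l}=\arg\max_{\theta\in\Theta}L_M(\theta,\hat\sigma^{l-1}),\qquad \hat\sigma^{l}=\Psi(\hat\theta^{l},\hat\sigma^{l-1}).
$$

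Let $\mathcal I$ be the Fisher information about $\sigma$ in one market. By the implicit function theorem and the information equality, the population update has Jacobian $M_\theta\Psi_\sigma$ at $\sigma^*$, where

$$
M_\theta=I-\Psi_\theta(\Psi_\theta'\mathcal I\Psi_\theta)^{-1}\Psi_\theta'\mathcal I .
$$

If $\hat\sigma^0$ is symmetric, so is every iterate, whatever the sample. Until Section 3.5, all Jacobians are taken on symmetric CCPs.

### 3.2 Spectrum of the Policy Iteration Operator

Say that the eigenvalues of a sequence of matrices *converge to* a list if, for every $\varepsilon>0$ other than the moduli in the list, those of modulus above $\varepsilon$ converge, with multiplicities, to the listed numbers of modulus above $\varepsilon$.

**Proposition 1.** *Fix $\theta$, $\rho$, and $\lambda$, and let $N\to\infty$.*

*(a) Along any sequence of symmetric MPE, the eigenvalues of $\Psi_\sigma$ converge to*

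$$
-\frac{\delta}{\rho+\gamma+j\mu},\qquad j=0,1,2,\dots \tag{3}
$$

*(b) For all large $N$, the symmetric MPE is unique.*

*(c) The stationary autocorrelations of $x_i$ and $n$ at lag $t$ converge to $e^{-\gamma t}$ and $e^{-\mu t}$, respectively.*

The proof shows that $\Psi_\sigma$ is asymptotically a multiple of a resolvent of $Q$. Suppose rivals shift their entry incentives by a function of the state whose expectation decays at rate $\nu$. A firm responds with $-\delta/(\rho+\gamma+\nu)$ times that shift. For functions of $n$, the possible decay rates are $\nu=j\mu$.

Stronger competition raises the numerator, but it raises $\mu=\gamma+\delta$ by the same amount. It can therefore destabilize only the constant shift, $j=0$. This happens when $\mu>2\gamma+\rho$, a condition that by part (c) involves only $\rho$ and two autocorrelations.

### 3.3 Convergence of the CTNPL Algorithm

A constant shift in incentives looks like a change in the fixed cost, and a shift linear in $n$ looks like a change in $\theta_{\rm RN}$. The estimation step absorbs both.

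**Proposition 2.** *Under either sampling scheme, $\Psi_\theta'\mathcal I\Psi_\theta$ is nonsingular for large $N$, and the eigenvalues of $M_\theta\Psi_\sigma$ converge to the numbers (3) with $j\ge2$. In particular,*

$$
r(M_\theta\Psi_\sigma)\to\frac{\delta}{\rho+3\gamma+2\delta}<\frac12 .
$$

*If $\theta_{\rm RN}$ is known, they converge to the numbers (3) with $j\ge1$, and the limiting radius is $\delta/(\rho+2\gamma+\delta)<1$.*

Both bounds are approached as $\delta\to\infty$. The next result passes to the sample algorithm. It needs no assumption of concavity or identification.

**Proposition 3.** *Let $\Theta$ be compact with $\theta^*$ in its interior, and fix $N$ sufficiently large. There is a neighborhood of $\sigma^*$ in the symmetric CCPs with the following property. Almost surely, for all large $M$, the CTNPL iterates from every starting value in the neighborhood converge to the same limit, with error $O(2^{-l})$. This limit is strongly consistent for $(\theta^*,\sigma^*)$.*

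### 3.4 Sequential vs. Simultaneous Moves

Now replace the $N$ independent clocks by one common clock of rate $\lambda$. As BK observe, the result is a discrete-time game. Its discount factor is $\beta=\lambda/(\rho+\lambda)$, and its period profit is $u_i/(\rho+\lambda)$, evaluated at the chosen actions. Let $\Psi^{\rm DT}$ be its policy iteration operator. Let $M_\theta^{\rm DT}$ be the information-orthogonal projection off the range of $\Psi^{\rm DT}_\theta$, which is defined whatever the rank of that matrix.

**Proposition 4.** *There are numbers*

$$
r_N\to r_{\rm DT}\equiv\frac{\theta_{\rm RN}(1-y^*)}{\rho+\lambda},
$$

*with $y^*$ computed at $\theta_{\rm EC}=0$, such that the following holds for each large $N$. At $\theta_{\rm EC}=0$ the discrete-time game has a state-independent symmetric MPE, at which $r(\Psi^{\rm DT}_\sigma)=r_N$. This MPE extends continuously to nearby $\theta_{\rm EC}$. As $\theta_{\rm EC}\to0$, at least $N-2$ eigenvalues of $M_\theta^{\rm DT}\Psi^{\rm DT}_\sigma$ tend to $-r_N$.*

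So when $r_{\rm DT}>1$, $N$ is large, and the entry cost is small enough, discrete-time NPL is unstable in at least $N-2$ directions. With simultaneous moves, an error in the CCPs at one state is answered in full at that same state. With sequential moves, the market leaves the state before most rivals act.

At $\theta_{\rm EC}=0$ the two games have the same steady state, with $\gamma=\lambda$ and $w=\lambda y^*(1-y^*)$. Writing $r_{\rm CT}=\lim r(\Psi_\sigma)$, equation (2) becomes

$$
r_{\rm CT}(1+\beta+r_{\rm CT})=\beta\,r_{\rm DT}. \tag{4}
$$

This proves BK's conjecture in the present case, with $r_{\rm CT}<r_{\rm DT}/2$. As $\beta\to1$ it reduces to $r_{\rm CT}=\sqrt{1+r_{\rm DT}}-1$.

### 3.5 Additional State Variables

Proposition 2 relies on competition speeding up the state on which the CCPs depend. It can fail if the CCPs also depend on something that competition does not speed up.

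**Proposition 5.** *(a) If the CCPs may depend on firm identities, then at the symmetric MPE, under either sampling scheme,*

$$
r(M_\theta\Psi_\sigma)\to\frac{\delta}{\rho+2\gamma}.
$$

*(b) Let the CCPs be symmetric, but allow them to depend on a finite exogenous state $s$ that does not affect true payoffs or play. Suppose $s$ has a known, irreducible, reversible intensity matrix with spectral gap $\nu$, and the data are continuous. Then*

$$
r(M_\theta\Psi_\sigma)\to\frac{\delta}{\rho+\gamma+\min\{\nu,2\mu\}} .
$$

*If a separate intercept is estimated for each value of $s$, the limit is instead*

$$
\frac{\delta}{\rho+\gamma+\mu+\min\{\nu,\mu\}}<1 .
$$

In these settings, pooling the CCPs of identical firms and estimating intercepts for persistent states can each decide whether the algorithm is locally stable.

## 4 Numerical Illustration

Table 1 evaluates the limits at BK's values $\rho=0.05$ and $\lambda=1$, with $\theta_{\rm EC}=0$. The entries come from the formulas above and are not simulations.

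**Table 1: Limiting Spectral Radii**

| Discrete-time NPL, $r_{\rm DT}$ | Continuous-time $\Psi_\sigma$ | CTNPL, unrestricted CCPs | CTNPL, symmetric CCPs |
|---:|---:|---:|---:|
| 1 | 0.404 | 0.207 | 0.109 |
| 2 | 0.714 | 0.366 | 0.165 |
| 4 | 1.206 | 0.618 | 0.227 |
| 10 | 2.261 | 1.158 | 0.304 |
| 100 | 8.832 | 4.523 | 0.429 |

The first three columns reach one at $r_{\rm DT}=1$, $3.1$, and about $8.0$. The last never reaches one half.

## 5 Conclusion

In a large symmetric entry game, sequential moves confine the instability of policy iteration to one direction, and estimating the fixed cost removes it. Local convergence of CTNPL then holds for any strength of competition, although $r(\Psi_\sigma)$ may be far above one.

The results have three limitations. Convergence is local, and the required number of firms depends on the parameters and is not explicit. Heterogeneous fixed costs and payoff-relevant demand shocks, both present in BK's experiments, are not covered. The discrete-time comparison is proved only near zero entry cost.

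## References

Aguirregabiria, V. and M. Marcoux (2021). Imposing equilibrium restrictions in the estimation of dynamic discrete games. *Quantitative Economics* 12.

Aguirregabiria, V. and P. Mira (2002). Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models. *Econometrica* 70.

Aguirregabiria, V. and P. Mira (2007). Sequential estimation of dynamic discrete games. *Econometrica* 75.

Arcidiacono, P., P. Bayer, J. R. Blevins, and P. B. Ellickson (2016). Estimation of dynamic discrete choice models in continuous time with an application to retail competition. *Review of Economic Studies* 83.

Bayraktar, E. and A. Cohen (2018). Analysis of a finite state many player game using its master equation. *SIAM Journal on Control and Optimization* 56.

Blevins, J. R. and Y. Jeong (2026). Multiplicity and uniqueness of equilibria in continuous-time dynamic discrete games. arXiv:2610.33660.

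Blevins, J. R. and M. Kim (2024). Nested pseudo likelihood estimation of continuous-time dynamic discrete games. *Journal of Econometrics* 238. arXiv:2108.02182.

Cecchin, A. and G. Pelino (2019). Convergence, fluctuations and large deviations for finite state mean field games via the master equation. *Stochastic Processes and their Applications* 129.

Chafaï, D. and A. Joulin (2013). Intertwining and commutation relations for birth–death processes. *Bernoulli* 19.

Chazottes, J.-R., P. Collet, and S. Méléard (2023). Large population limit of the spectrum of killed birth-and-death processes. *Journal of Functional Analysis* 285.

Cohen, A. and E. Zell (2024). Asymptotic Nash equilibria of finite-state ergodic Markovian mean field games. arXiv:2404.11695.

Dearing, A. and J. R. Blevins (2025). Efficient and convergent sequential pseudo-likelihood estimation of dynamic discrete games. *Review of Economic Studies* 92.

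Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics* 23.

Gomes, D. A., J. Mohr, and R. R. Souza (2013). Continuous time finite state mean field games. *Applied Mathematics and Optimization* 68.

Kasahara, H. and K. Shimotsu (2012). Sequential estimation of structural models with a fixed point constraint. *Econometrica* 80.

Pesendorfer, M. and P. Schmidt-Dengler (2010). Sequential estimation of dynamic discrete games: A comment. *Econometrica* 78.

Weintraub, G. Y., C. L. Benkard, and B. Van Roy (2008). Markov perfect industry dynamics with many firms. *Econometrica* 76.

## Appendix A: Proofs

Fix any sequence of symmetric MPE and take $N$ large. The letters $c,C$ denote positive constants independent of $N$, and $\varepsilon_N$ denotes a sequence tending to zero. All may change from line to line. Write $\nabla f(k)=f(k+1)-f(k)$.

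### A.1 Equilibrium Estimates

Let $V_a(k)$ be the value of a firm with status $a\in\{0,1\}$ and $k$ active rivals. Put

$$
D=V_1-V_0,\qquad p_k=p(D(k)),\qquad q_k=q(D(k)),\qquad u_k=\alpha-\theta_{\rm RN}\ln\tfrac{k+1}{N}.
$$

The Bellman equations are

$$
\rho V_a(k)=F_a(k)+b_a(k)\nabla V_a(k)-d_a(k)\nabla V_a(k-1),\qquad 0\le k\le N-1, \tag{5}
$$

where

$$
F_a(k)=a\,u_k+S_a(D(k)),\qquad b_a(k)=(N-1-k)p_{k+a},\qquad d_a(k)=k\,q_{k-1+a}.
$$

Terms with a zero coefficient are omitted throughout. Let $g_a=N\nabla V_a$ and $\kappa=g_0-g_1=-N\nabla D$.

**Lemma 1.** *$|V_a|\le C$, $D$ is nonincreasing, and $|g_a|\le C\ln N$.*

*Proof. Step 1. Bounds on values.* At a minimum of $V_a$, equation (5) gives $\rho V_a\ge-|\alpha|$. The bracket in (1), summed over firms, is at most $CN$. Hence $nV_1(n-1)+(N-n)V_0(n)\le CN$, and so

$$
V_0(k)\le \frac{CN}{N-k},\qquad V_1(k)\le \frac{CN}{k+1}.
$$

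Let $k$ maximize $V_0$. If $k\le N/2$, then $V_0(k)\le C$. Otherwise $D(k)\le C$, and (5) gives $\rho V_0(k)\le S_0(D(k))\le C$. Thus $V_0\le C$, $D\ge-C$, and $p_k\ge c$.

Choose $\eta>0$ so that $b_a\ge\max\{2d_a,cN\}$ for $k\le2\eta N$. In that range, (5) shows that $t_k=\max\{-\nabla V_1(k),0\}$ satisfies

$$
t_k\le\tfrac12t_{k-1}+\tfrac CN\big(1+\ln\tfrac N{k+1}\big),\qquad t_{-1}=0.
$$

These $t_k$ have a bounded sum. Since $V_1\le C$ for $k\ge\eta N$, it follows that $V_1\le C$ everywhere. In particular, $p$, $q$, $p'$, and $-q'$ lie in $[c,C]$ on an interval containing all values of $D$.

Reduce $\eta$ so that also $d_a\ge\max\{2b_a,cN\}$ for $k\ge(1-2\eta)N$. Since $|\rho V_a-F_a|\le C\ln N$, iterating (5) inward from each end gives

$$
|g_a(k)|\le C\ln N\quad\text{if } k\le2\eta N\text{ or }k\ge(1-2\eta)N. \tag{6}
$$

Call $k$ *central* if $\eta N\le k\le(1-\eta)N$.

*Step 2. Local limits.* Let $W(n)=V_1(n-1)-V_0(n)$ for $1\le n\le N-1$. Take central points $k_N$. Along a subsequence, $k_N/N\to\bar y\in(0,1)$ and $V_a(k_N+j)\to v_a(j)$ for every integer $j$. I claim that either $v_0$ and $v_1$ are both constant, or $\lim\nabla W(k_N+j)>0$ for every $j$.

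Let $\bar D=v_1-v_0$, and define $e_j>0$ by $e_0=1$ and

$$
\frac{e_j}{e_{j-1}}=\frac{\bar y\,q(\bar D(j-1))}{(1-\bar y)\,p(\bar D(j))}.
$$

Dividing (5) by $N$ and taking limits gives $\nabla v_0(j)=\zeta_0e_j$ and $\nabla v_1(j)=\zeta_1e_{j+1}$ for some constants $\zeta_0,\zeta_1$.

Suppose these constants are not both zero. Boundedness of $v_a$ gives $\sum_je_j<\infty$, and

$$
\bar D(\infty)-\bar D(-\infty)=(\zeta_1-\zeta_0)\textstyle\sum_je_j .
$$

The function $\Gamma(v)=\bar yq(v)/((1-\bar y)p(v))$ is strictly decreasing. Summability at both ends requires $\Gamma(\bar D(\infty))\le1\le\Gamma(\bar D(-\infty))$. Hence $\zeta_1\ge\zeta_0$.

If $\zeta_1=\zeta_0$, then $\Gamma(\bar D(\infty))=1$ and $\bar D(j)=\bar D(\infty)+\zeta_0e_j$. This makes $|\ln(e_j/e_{j-1})|\le C(e_j+e_{j-1})$ summable, which contradicts $e_j\to0$. So $\zeta_1>\zeta_0$, and $\nabla W(k_N+j)\to(\zeta_1-\zeta_0)e_j>0$.

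*Step 3. $\max_{a,k}|\nabla V_a(k)|\to0$.* Subtract (5) for $V_0(n)$ from (5) for $V_1(n-1)$. Since $D(n)=W(n)+\nabla V_1(n-1)$ and $D(n-1)=W(n)+\nabla V_0(n-1)$,

$$
\Phi(W(n))=u_{n-1}+(N-1-n)p_n\nabla W(n)-(n-1)q_{n-1}\nabla W(n-1)+O\big(\textstyle\sum_a|\nabla V_a(n-1)|\big). \tag{7}
$$

Suppose the claim fails. By (6) and Step 2, along a subsequence there are points with $\nabla W(k_N)\ge c$. Let $[n',n'']$ be the maximal interval containing $k_N$ and $k_N+1$ on which $W$ strictly increases.

Along a further subsequence, the error in (7) tends to zero at both ends. For a noncentral end this follows from (6). For a central end it follows from Step 2, because $\nabla W(n'')\le0$ and $\nabla W(n'-1)\le0$. Therefore

$$
\Phi(W(n''))\le u_{n''-1}+o(1)\le u_{n'-1}+o(1)\le\Phi(W(n'))+o(1).
$$

This contradicts $W(n'')-W(n')\ge c$ and $\Phi'\ge\rho$.

*Step 4. Monotonicity.* Subtracting the two equations (5) at the same $k$ gives

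$$
\Phi(D(k))=u_k+\tilde b_k\nabla D(k)-\tilde d_k\nabla D(k-1),
$$

where $\tilde b_k=(N-1-k)[p_{k+1}+O(|\nabla V_0(k)|)]$ and $\tilde d_k=k[q_k+O(|\nabla V_0(k-1)|)]$. Both are nonnegative by Step 3. If $D$ strictly increased on a maximal interval $[k',k'']$ with $k'<k''$, we would have $\Phi(D(k''))\le u_{k''}<u_{k'}\le\Phi(D(k'))$. This is impossible.

*Step 5. Gradients.* Differencing (5) gives

$$
(\rho+m_a)g_a=N\nabla F_a+\mathcal L_ag_a, \tag{8}
$$

where $\mathcal L_af(k)=b_a(k+1)\nabla f(k)-d_a(k)\nabla f(k-1)$ is a birth-death generator and

$$
m_a(k)=p_{k+a}+q_{k+a}+(N-2-k)(p_{k+a}-p_{k+a+1})+k(q_{k+a}-q_{k+a-1}).
$$

All four terms are nonnegative by Step 4. At central $k$ we have $m_a(k)\ge c\kappa(k)$, by the third term if $a=0$ and by the fourth if $a=1$. Also $|N\nabla F_a(k)|\le C(1+\kappa(k))$ there. If $|g_a|$ attains its maximum at a central point, (8) bounds it by $C$. Otherwise (6) applies. ∎

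The number of active firms has birth rate $b(n)=(N-n)p_n$ and death rate $d(n)=nq_{n-1}$. By Lemma 1, $b-d$ falls by between $c$ and $C\ln N$ at each step. Let $n_N$ be the largest $n$ with $b(n)\ge d(n)$. The ratio $n_N/N$ is bounded away from 0 and 1. Define

$$
\xi(n)=(n-n_N)/\sqrt N .
$$

If a birth-death generator $\mathcal L$ has rates at most $CN$ and drift $b-d+O(\ln N)$, direct computation gives

$$
\mathcal L\xi^2\le C-c\xi^2 . \tag{9}
$$

This covers the generators in (5) and (8).

Write $f\simeq f^*$ if $|f-f^*|\le\varepsilon_N(1+|\xi|)$ everywhere. This relation is unaffected by bounded shifts of the argument.

**Lemma 2.** *$k/N\simeq y^*$, $D\simeq v^*$, $\kappa\simeq\kappa^*\equiv\delta/w$, and $g_0\simeq g^*\equiv-p^*\kappa^*/(\rho+\mu)$.*

*Proof. Step 1. Levels.* By (5), $\rho V_a(n_N)$ is a discounted average of $F_a$ along a chain started at $n_N$. By (9), $\mathrm E\,\xi^2\le C$ along that chain. Lemma 1 gives $|F_a(k)-F_a(n_N)|\le C|\xi(k)|\ln N/\sqrt N$. Hence

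$$
\rho V_a(n_N)=F_a(n_N)+O(\ln N/\sqrt N).
$$

Subtracting gives $\Phi(D(n_N))=u_{n_N}+O(\ln N/\sqrt N)$. The definition of $n_N$ gives $n_N/N=y(D(n_N))+O(\ln N/N)$. So $D(n_N)-v^*$ and $n_N/N-y^*$ are $O(\ln N/\sqrt N)$. The first two claims follow from Lemma 1.

*Step 2. Equations for the slopes.* Consider the window $|k-n_N|\le N^{4/5}$, and call a quantity *small* if it is at most $CN^{-1/5}(\ln N)^C$ there. The quantities $k/N-y^*$, $D-v^*$, $\rho V_a-F_a$, and $(b_a-d_a)/N$ are small. Equation (5) reads

$$
\frac{d_a(k)}N\nabla g_a(k-1)=\rho V_a(k)-F_a(k)-\frac{b_a(k)-d_a(k)}N\,g_a(k),
$$

so $\nabla g_a$ is small. The rates of $\mathcal L_0$ and $\mathcal L_1$ differ by $O(\ln N)$. Therefore, up to small errors,

$$
m_a=\gamma+w\kappa,\qquad N\nabla F_0=-p^*\kappa,\qquad N\nabla F_1=q^*\kappa-\theta_{\rm RN}/y^*,\qquad \mathcal L_1g_1=\mathcal L_0g_1 .
$$

Equation (8) now gives, uniformly in the window,

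$$
\kappa(\rho+2\gamma+w\kappa)=\theta_{\rm RN}/y^*+\mathcal L_0\kappa+o(1), \tag{10}
$$

$$
(\rho+\gamma+w\kappa)g_0=-p^*\kappa+\mathcal L_0g_0+o(1). \tag{11}
$$

*Step 3. Penalization.* Since $0\le\kappa\le C\ln N$, a maximizer of $\kappa-N^{-1/2}\xi^2$ lies in the window. There (9) gives $\mathcal L_0\kappa\le CN^{-1/2}$, so (10) and (2) give $\kappa\le\kappa^*+o(1)$. The reverse argument applies at a minimizer of $\kappa+N^{-1/2}\xi^2$. Hence, everywhere,

$$
|\kappa-\kappa^*|\le\varepsilon_N+N^{-1/2}\xi^2 .
$$

Next maximize $g_0-N^{-1/4}\xi^2$ and minimize $g_0+N^{-1/4}\xi^2$. At these points $N^{-1/2}\xi^2\to0$, so $\kappa\to\kappa^*$. Equation (11) then gives $|g_0-g^*|\le\varepsilon_N+N^{-1/4}\xi^2$ everywhere. Both deviations are also at most $C\ln N$, and $\min\{C\ln N,N^{-1/4}\xi^2\}\le\varepsilon_N|\xi|$. ∎

### A.2 The Intensity Matrix

The matrix $Q$ is reversible with respect to $\pi(x)\propto\prod_{k<n}p_k/q_k$. Norms and inner products are those of $L^2(\pi)$. Let $\partial_if$ be the value of $f$ at $x_i=1$ minus its value at $x_i=0$, and put

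$$
\mathcal E(f)=-\langle f,Qf\rangle=\tfrac12\textstyle\sum_i\mathrm E[h_i(\partial_if)^2],\qquad \|f\|_1^2=\|f\|^2+\mathcal E(f).
$$

Since $h_i$ and $\pi(x^i)/\pi(x)$ lie in $[c,C]$,

$$
\|\partial_if\|\le C\|f\|,\qquad \textstyle\sum_i\|\partial_if\|^2\le C\mathcal E(f). \tag{12}
$$

For $l,j\ge0$, let $\mathcal L_{l,j}$ be the generator on $\{l,\dots,N-l-j\}$ with birth rate $(N-l-j-n)p_{n+j}$ and death rate $(n-l)q_{n-1}$. On functions of $n$, $Q$ equals $\mathcal L_{0,0}$. Let $\chi_i=x_i-y^*$.

**Lemma 3.** *Fix $l$ and $j$.*

*(a) $\|\xi f\|\le C\|f\|_1$. The same holds for $\mathcal L_{l,j}$, with its own stationary law and form $\mathcal E$.*

*(b) The eigenvalues $0=\nu_0(l,j)<\nu_1(l,j)<\cdots$ of $-\mathcal L_{l,j}$ satisfy $\nu_r(l,j)\to r\mu$ for each $r$.*

*(c) $\|\xi^2\|\le C$, $\|(Q+\mu)\xi\|\to0$, $\|\xi\|^2\to(1-y^*)p^*/\mu$, and $(Q+\gamma)\chi_i\simeq0$.*

*Proof.* (a) This is the standard ground state inequality. Let $\mathcal L$ be $Q$ or $\mathcal L_{l,j}$, both of which satisfy (9). For $\varphi=e^{\epsilon\xi^2}$ with $\epsilon>0$ small, a second-order expansion gives

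$$
\mathcal L\varphi/\varphi\le\epsilon\mathcal L\xi^2+C\epsilon^2(1+\xi^2)\le C-c\xi^2 .
$$

For neighboring states $x,x'$,

$$
(f(x)-f(x'))^2\ge(\varphi(x)-\varphi(x'))\Big(\frac{f(x)^2}{\varphi(x)}-\frac{f(x')^2}{\varphi(x')}\Big).
$$

Summing against the stationary flows gives $\mathcal E(f)\ge\langle f^2,-\mathcal L\varphi/\varphi\rangle$, which proves (a).

(b) Differencing as in (8) gives the intertwining relation $\nabla\mathcal L_{l,j}=(\mathcal L_{l,j+1}-m)\nabla$, where

$$
m(n)=p_{n+j}+q_n+(N-l-j-n-1)(p_{n+j}-p_{n+j+1})+(n-l)(q_n-q_{n-1}).
$$

The map $\nabla$ is onto and its kernel is the constants. So the nonzero eigenvalues of $-\mathcal L_{l,j}$ are the eigenvalues of $-\mathcal L_{l,j+1}+m$.

By Lemma 2, $m\simeq\gamma+w\kappa^*=\mu$. By (a), $|\langle f,(m-\mu)f\rangle|\le\varepsilon_N\|f\|_1^2$. The min-max principle gives

$$
|\nu_{r+1}(l,j)-\mu-\nu_r(l,j+1)|\le\varepsilon_N\big(1+\nu_r(l,j+1)\big),
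$$

and (b) follows by induction on $r$.

(c) Apply (a) to $f=1$ and then to $f=\xi$, noting that $\mathcal E(\xi)=\mathrm E[b(n)]/N\to(1-y^*)p^*$. This bounds $\|\xi^2\|$. Summing $\nabla(b-d)\simeq-\mu$ from $n_N$ gives $|(Q+\mu)\xi|\le\varepsilon_N(1+\xi^2)$. Hence $\|(Q+\mu)\xi\|\to0$ and $\mu\|\xi\|^2=\mathcal E(\xi)+o(1)$. Finally,

$$
Q\chi_i=(1-x_i)p_n-x_iq_{n-1}\simeq p^*-\gamma x_i=-\gamma\chi_i . \qquad ∎
$$

Two consequences will be used below. First, $\mathrm E\,\xi\to0$ and $\mathrm E\,\chi_i\to0$. Second, $\xi$ is within $o(1)$ of an eigenfunction of $-\mathcal L_{0,0}$ with eigenvalue $\nu_1(0,0)$.

### A.3 Proof of Proposition 1

Represent a perturbation $\dot\sigma$ by $z_i(x)=\lambda(1-2x_i)\dot\sigma_i(x)$, so that $\dot Qf=\sum_iz_i\partial_if$. This change of coordinates preserves eigenvalues. For a profile $z=(z_i)_i$, not necessarily symmetric, let $\|z\|^2=N^{-1}\sum_i\|z_i\|^2$. For operators, $o(1)$ refers to the operator norm.

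Put $\omega_i=\lambda\sigma_i(1-\sigma_i)$, $R=(\rho-Q)^{-1}$, and $G=(\rho+\gamma-Q)^{-1}$. Define

$$
Az=\frac1N\sum_iz_i,\qquad Bf=(\omega_if)_i,\qquad U[f_i]=(\omega_i\,\partial_iRf_i)_i ,
$$

where $U[f_i]$ denotes $U$ applied to the profile $(f_i)_i$.

Differentiate (1). The coefficient on firm $i$'s own perturbation is proportional to $\psi_i+\ln\frac{1-\sigma_i}{\sigma_i}+V_i(x^i)-V_i(x)$, which vanishes at an MPE. This is BK's zero Jacobian property. What remains is

$$
\Psi_\sigma z=U\Big[\sum_{m\ne i}z_m\,\partial_mV_i\Big]. \tag{13}
$$

**Lemma 4.** *(a) If $|f_i|\le(1+|\xi|)e_i$ for all $i$, then $\|U[f_i]\|\le C\|(e_i)_i\|$.*

*(b) For any function $f$, $\|U[f]\|\le\varepsilon_N\|f\|$ and $\|U[x_if]-BGf\|\le\varepsilon_N\|f\|$.*

*(c) $\Psi_\sigma=-\kappa^*BGA+o(1)$ and $GAB=wG+o(1)$.*

*Proof.* (a) We have $\|Rf\|_1\le C\|f\|$, so $(1+|\xi|)R$ is uniformly bounded by Lemma 3(a). So is its adjoint $R(1+|\xi|)$. Now apply the first bound in (12). The same bounds hold with $G$ in place of $R$.

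(b) By (12), $\|U[f]\|^2\le C\mathcal E(Rf)/N\le C\|f\|^2/N$. It remains to treat $U[\chi_if]$. Let $\tilde f=Gf$. The product rule $Q(\chi_i\tilde f)=\chi_iQ\tilde f+\tilde fQ\chi_i+h_i\partial_i\tilde f$ gives

$$
R(\chi_if)=\chi_i\tilde f+R\big[\tilde f\,(Q+\gamma)\chi_i+h_i\partial_i\tilde f\,\big].
$$

Also, $\partial_i(\chi_i\tilde f)=\tilde f+(1-y^*-x_i)\partial_i\tilde f$. The term $\tilde f$ yields $BGf$. The terms containing $\partial_i\tilde f$ contribute at most $CN^{-1/2}\|f\|$, by (12). The remaining term contributes at most $\varepsilon_N\|f\|$, by (a) and Lemma 3(c).

(c) By Lemma 2, $N\partial_mV_i\simeq g^*-\kappa^*x_i$ for $m\ne i$. So the argument of $U$ in (13) differs from $(g^*-\kappa^*x_i)Az$ by at most

$$
\varepsilon_N(1+|\xi|)\,\frac1N\sum_m|z_m|+\frac CN|z_i| .
$$

Parts (a) and (b) give the first claim. For the second, $AB$ is multiplication by $N^{-1}\sum_i\omega_i\simeq w$, and $G(1+|\xi|)$ is uniformly bounded. ∎

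The Jacobian is not self-adjoint and its dimension grows with $N$, so passing from norms to eigenvalues needs an argument.

**Lemma 5.** *Let $X$ and $Y$ be uniformly bounded operators between finite-dimensional Hilbert spaces. Suppose $J=XY+o(1)$ and $YX=H+o(1)$, with $H$ self-adjoint. Then every eigenvalue of $J$ is within $o(1)$ of $\operatorname{spec}(H)\cup\{0\}$. If a circle stays a fixed distance from that set and does not enclose $0$, then $J$ and $H$ eventually have equally many eigenvalues inside it.*

*Proof.* At points $\zeta$ a fixed distance or more from the set, $(\zeta-H)^{-1}$ is uniformly bounded. Hence so are $(\zeta-YX)^{-1}$ and

$$
(\zeta-XY)^{-1}=\zeta^{-1}\big[I+X(\zeta-YX)^{-1}Y\big].
$$

For large $N$, no operator on the segment from $H$ to $YX$, or from $XY$ to $J$, has such a $\zeta$ as an eigenvalue. The count inside the circle is therefore constant along each segment. Finally, $XY$ and $YX$ have the same nonzero eigenvalues, with multiplicities. ∎

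*Proof of Proposition 1.* (a) The map $A$ sends symmetric profiles to functions of $n$, and $B$ does the reverse. Apply Lemma 5 on these spaces with $X=-\kappa^*B$, $Y=GA$, and $H=-\delta G$. By Lemma 3(b), the eigenvalues of $H$ converge to (3).

(b) Part (a) holds along every sequence of symmetric MPE. So for large $N$ none of them has a real eigenvalue of $\Psi_\sigma$ in $[1,\infty)$. Each then has $\det(I-\Psi_\sigma)>0$, and hence fixed point index $+1$. The map $\Psi$ sends a cube into its interior, so the indices sum to one. There is exactly one fixed point.

(c) Let $P_t=e^{tQ}$. We have

$$
P_t\xi-e^{-\mu t}\xi=\int_0^te^{-\mu(t-t')}P_{t'}(Q+\mu)\xi\,dt', \tag{14}
$$

which tends to zero by Lemma 3(c). The same argument applies to $\chi_i$ with $\gamma$ in place of $\mu$. Both functions have means tending to zero and variances with positive limits. ∎

### A.4 Proof of Proposition 2

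*Step 1. The range of $\Psi_\theta$.* By Lemma 4, the column for $\alpha$ is

$$
U[x_i]=\frac{B1}{\rho+\gamma}+o(1).
$$

The column for $\theta_{\rm EC}$ is

$$
-\big(\omega_i(1-x_i)\big)_i-U[(1-x_i)h_i]=-\big(\omega_i(1-x_i)\big)_i+\frac{p^*B1}{\rho+\gamma}+o(1).
$$

By rescaling and adding a multiple of the first column, replace the column for $\theta_{\rm RN}$ by $U[x_i\ell]$. Here $\ell(n)=(n_N/\sqrt N)\ln(n/n_N)$ for $n\ge1$, and $\ell(0)=\xi(0)$. Since $|\ell-\xi|\le C\xi^2\ln N/\sqrt N$, Lemmas 3(c) and 4 give

$$
U[x_i\ell]=\frac{B\xi}{\rho+\gamma+\mu}+o(1).
$$

Also, $\omega_i\simeq p'(v^*)(1-x_i)-q'(v^*)x_i$. The range is therefore spanned by three vectors within $o(1)$ of

$$
z^0=(1)_i,\qquad z^1=(\chi_i)_i,\qquad z^2=B\xi .
$$

Both $B1$ and $B\xi$ are within $o(1)$ of the range, and

$$
Az^0=1,\qquad Az^1=o(1),\qquad Az^2=w\xi+o(1). \tag{15}
$$

*Step 2. Information bounds.* Write $\mathcal I(z)$ for the information in direction $z$. I claim that, for all $z$ and all $\tau\in\mathbb R^3$,

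$$
\mathcal I(z)\le CN\|z\|^2,\qquad \mathcal I\big(\textstyle\sum_r\tau_rz^r\big)\ge cN|\tau|^2 . \tag{16}
$$

For continuous data, $\mathcal I(z)=\Delta\sum_i\mathrm E[z_i^2/h_i]$. Snapshots are a function of the continuous record, so they carry no more information. This proves the upper bound, and it suffices to prove the lower bound for snapshots.

By the upper bound, $\sqrt{\mathcal I/N}$ is a seminorm dominated by $C\|\cdot\|$. If the lower bound fails, there is thus a fixed unit vector $\tau$ such that $z=\sum_r\tau_rz^r$ has $\mathcal I(z)=o(N)$ along a subsequence.

Let $\dot P=\int_0^\Delta P_t\dot QP_{\Delta-t}\,dt$ be the derivative of $P_\Delta$ in direction $z$. For any statistic $T(x,x')$ of the two snapshots, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{x,x'}\pi(x)\dot P(x,x')T(x,x')\Big)^2\le\mathcal I(z)\;\mathrm E\big[\operatorname{Var}(T\mid x)\big]. \tag{17}
$$

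First take $T=\xi(x')$ and $T=\xi(x)\xi(x')$. Both have bounded second moments, so $\langle1,\dot P\xi\rangle$ and $\langle\xi,\dot P\xi\rangle$ are $o(\sqrt N)$.

To compute these, note that $|z_i|\le C(1+|\xi|)$. By (12) and Lemma 3(a),

$$
|\langle f,\dot Qf'\rangle|\le C\sqrt N\,\|f\|_1\|f'\|_1 .
$$

The spectral theorem gives $\mathcal E(P_tf)\le\|f\|^2/t$, so (14) tends to zero in $\|\cdot\|_1$, uniformly for $t\le\Delta$. Finally, $\dot Q\xi=\sqrt N\,Az$. Using (15),

$$
\frac{\langle1,\dot P\xi\rangle}{\sqrt N}\to\tau_0\,\frac{1-e^{-\mu\Delta}}\mu,\qquad 
\frac{\langle\xi,\dot P\xi\rangle}{\sqrt N}\to\tau_2\,w\Delta e^{-\mu\Delta}\,\frac{(1-y^*)p^*}\mu .
$$

Hence $\tau_0=\tau_2=0$ and $z=\pm z^1$.

It follows that the direction $\tilde z=(Q\chi_i)_i=-\gamma z^1+o(1)$ also has information $o(N)$. This direction rescales time: $\dot Q=Q$ and $\dot P=\Delta QP_\Delta$. Apply (17) to it with $T=\sum_ix_ix_i'$. By Lemma 3(c), the sum on the left is

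$$
\Delta\sum_i\langle P_\Delta\chi_i,Q\chi_i\rangle=-N\big[\Delta\gamma e^{-\gamma\Delta}y^*(1-y^*)+o(1)\big].
$$

To bound the variance, let $K_t=\sum_ix_i(0)x_i(t)$, and let $p^\circ,q^\circ$ be the hazards at $D(n_N)$. Summing $\kappa\le C(1+|\xi|)$ gives $|D-D(n_N)|\le C(1+\xi^2)/\sqrt N$. So $K_t$ has drift

$$
K_0p^\circ-(p^\circ+q^\circ)K_t+O\big(\sqrt N(1+\xi_t^2)\big),
$$

and its martingale part has variance $O(N)$ on $[0,\Delta]$. Solving this linear equation, and using stationarity and $\|\xi^2\|\le C$, shows that $K_\Delta$ is a function of $K_0$ plus an error with second moment $O(N)$. Now (17) gives $\mathcal I(\tilde z)\ge cN$, a contradiction.

This proves (16). The lower bound extends to the three spanning vectors of Step 1, so they form a basis and $\Psi_\theta'\mathcal I\Psi_\theta$ is nonsingular.

*Step 3. The projected Jacobian.* Let $\Pi=I-M_\theta$, and let $\tau$ be the coordinates of $\Pi z$ in that basis. Since $\Pi$ is an $\mathcal I$-orthogonal projection,

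$$
cN|\tau|^2\le\mathcal I(\Pi z)\le\mathcal I(z)\le CN\|z\|^2 .
$$

So $|\tau|\le C\|z\|$, and $M_\theta$ is uniformly bounded.

Let $E$ be the orthogonal projection onto the first two eigenfunctions of $-\mathcal L_{0,0}$, and put $\tilde G=(I-E)G$. Up to scale and $o(1)$, these eigenfunctions are $1$ and $\xi$. Step 1 therefore gives $M_\theta BE=o(1)$, and (15) gives $\tilde GA\Pi=o(1)$. By Lemma 4(c),

$$
M_\theta\Psi_\sigma=(-\kappa^*M_\theta B)(\tilde GA)+o(1),\qquad (\tilde GA)(-\kappa^*M_\theta B)=-\delta\tilde G+o(1). \tag{18}
$$

Lemmas 5 and 3(b) give the result. If $\theta_{\rm RN}$ is known, omit $z^2$ and let $E$ project onto the constants. ∎

### A.5 Proof of Proposition 3

Fix $N$ so that $r(M_\theta\Psi_\sigma)<1/2$ and $\Psi_\theta'\mathcal I\Psi_\theta$ is nonsingular. Let $L$ be the population objective.

*Step 1. Identification.* By the information inequality, any maximizer $\theta$ of $L(\cdot,\sigma^*)$ reproduces the true $Q$ with continuous data, and the true $e^{\Delta Q}$ with snapshots. Interior symmetric CCPs yield a reversible $Q$. Such a matrix is diagonalizable with real eigenvalues, so it is determined by its exponential. In both cases, then, $\Psi(\theta,\sigma^*)=\sigma^*$. The log odds of $\Psi(\theta,\sigma^*)$ are affine in $\theta$, and $\Psi_\theta$ has full column rank. Hence $\theta=\theta^*$.

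*Step 2. Contraction.* The function $L_M$ is linear in finitely many sample means, with coefficients smooth in $(\theta,\sigma)$. So it converges almost surely to $L$, together with its derivatives, uniformly for $\theta\in\Theta$ and $\sigma$ near $\sigma^*$.

The Hessian of $L$ in $\theta$ at the truth is $-\Psi_\theta'\mathcal I\Psi_\theta$. By Step 1, compactness, and the implicit function theorem, the sample update $\phi_M$ is eventually single-valued on a fixed neighborhood of $\sigma^*$. It converges there in $C^1$ to the population update $\phi$, and $\phi(\sigma^*)=\sigma^*$.

Choose a norm in which $\phi'(\sigma^*)=M_\theta\Psi_\sigma$ has operator norm below $1/2$. On a small closed ball around $\sigma^*$, $\phi_M$ is eventually a self-map with Lipschitz constant at most $1/2$. Its fixed point $\hat\sigma$ satisfies $\|\hat\sigma-\sigma^*\|\le2\|\phi_M(\sigma^*)-\sigma^*\|\to0$. The maximizer in $\theta$ also converges in $C^1$ as a function of $\sigma$, which gives the claims for $\hat\theta^l$. ∎

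### A.6 Proof of Proposition 4

Here let $\sigma_i(x)$ be the probability of choosing to be active. The operator is

$$
\Psi_i^{\rm DT}(x)=\Lambda\Big(\mathrm E\Big[\frac{u_K}{\rho+\lambda}+\beta\,\partial_iV_i(x')\;\Big|\;x\Big]-\theta_{\rm EC}(1-x_i)\Big).
$$

The expectation is over the rivals' actions in $x'$, of which $K$ are active, and $V_i$ is the discrete-time value of following $\sigma$.

*Step 1. The equilibrium.* Set $\theta_{\rm EC}=0$. The equation $y=\Lambda(\mathrm E\,u_K/(\rho+\lambda))$, with $K\sim\mathrm{Bin}(N-1,y)$, has a decreasing right side and hence a unique root $y_N$. Under $\sigma\equiv y_N$ the values are constant, so this is an MPE. Define

$$
r_N=\frac{\theta_{\rm RN}}{\rho+\lambda}\,y_N(1-y_N)(N-1)\,\mathrm E\ln\frac{K'+2}{K'+1},\qquad K'\sim\mathrm{Bin}(N-2,y_N).
$$

Since $u_k\ge\alpha$, $y_N$ is bounded away from zero. At $\theta_{\rm EC}=0$ we have $\Phi(v)=(\rho+\lambda)v$ and $y(v)=\Lambda(v)$. Binomial concentration then gives $y_N\to y^*$ and $r_N\to r_{\rm DT}$.

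*Step 2. The Jacobian.* For a symmetric perturbation $z$,

$$
(\Psi^{\rm DT}_\sigma z)_i(x)=-\frac{r_N}{N-1}\sum_{m\ne i}z_m(x)+\mathrm{const}(z). \tag{19}
$$

The last term comes from the change in $V_i$. It does not depend on $x$ because equilibrium actions do not, and it vanishes when $z$ is constant.

Constants are thus eigenvectors with eigenvalue $-r_N$. Modulo constants, (19) acts state by state, with eigenvalues in $\{-r_N,\,r_N/(N-1)\}$. So $r(\Psi^{\rm DT}_\sigma)=r_N$. For large $N$, one is not an eigenvalue, and the implicit function theorem extends the MPE to nearby $\theta_{\rm EC}$.

*Step 3. The projection.* In discrete time the information matrix is positive definite and continuous in the CCPs. Along any sequence $\theta_{\rm EC}\to0$, a subsequence of $M_\theta^{\rm DT}$ therefore converges to a projection $\bar M$ whose kernel has dimension at most three. The kernel contains the column for $\alpha$ at $\theta_{\rm EC}=0$, which is a nonzero constant.

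The perturbations $z_i(x)=f(n)$ form a space of dimension $N+1$. So $\bar Mz=z$ on a subspace of dimension at least $N-2$. On that subspace, (19) gives $\bar M\Psi^{\rm DT}_\sigma z=-r_Nz$. Continuity of eigenvalues completes the proof. ∎

### A.7 Proof of Proposition 5

(a) Lemma 4 and (18) hold for all profiles $z$. It remains to find the spectrum of $Q$ on the orthogonal complement of the functions of $n$.

I use the following fact (Filmus, 2016, Sections 2–3). The functions on $\{x:\sum_ix_i=n\}$ are spanned by the products $\varpi=\prod_{r=1}^l(x_{i_r}-x_{j_r})$ over disjoint pairs of firms, with $0\le l\le\min\{n,N-n\}$. The complement is therefore spanned by the functions $\varpi f(n)$ with $l\ge1$. For these,

$$
Q(\varpi f)=\varpi\,\big[\mathcal L_{l,0}-l(p_n+q_{n-1})\big]f .
$$

Indeed, where $\varpi\ne0$, each pair has one active firm, and a move by a paired firm sets $\varpi$ to zero. Where $\varpi=0$, the contributions of the two firms in a tied pair cancel.

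The eigenvalues of $-\mathcal L_{l,0}+l(p_n+q_{n-1})$ are at least $cl$, uniformly in $l$. For fixed $l$ they converge to $l\gamma+r\mu$, $r\ge0$, by Lemma 3, the relation $p_n+q_{n-1}\simeq\gamma$, and the min-max principle. So the smallest limiting eigenvalue on the complement is $\gamma$, and it is isolated. Since $\gamma<2\mu$, Lemma 5 and (18) give the limit $\delta/(\rho+2\gamma)$.

(b) Let $Q_0$ be the exogenous intensity matrix. Take an orthonormal basis of eigenfunctions $e(s)$ of $-Q_0$, and write $\nu_e$ for the eigenvalues. The stationary law is a product, and the equilibrium hazards and values do not depend on $s$. So the blocks of perturbations $e(s)z(x)$ are $\mathcal I$-orthogonal and invariant under $\Psi_\sigma$.

On block $e$, equation (13) holds with $\rho+\nu_e$ in place of $\rho$ in $R$. Lemma 4 holds, with the same proof, after this replacement in $R$ and $G$. The limiting eigenvalues on the block are thus

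$$
-\frac{\delta}{\rho+\nu_e+\gamma+j\mu},\qquad j\ge0 .
$$

The three original columns of $\Psi_\theta$ lie in the block $e=1$, where Proposition 2 applies. The other blocks are unaffected by the projection, which gives the first limit.

With separate intercepts, each other block gains one column, equal to $e\,B1/(\rho+\nu_e+\gamma)+o(1)$. Its information is at least $cN$, by the formula for continuous data. Step 3 of Section A.4, with $E$ projecting onto the constants, then deletes $j=0$ from that block. This gives the second limit. ∎
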